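# Comparing Quotes: When Can Two Ride-Hailing Platforms Be Left to Set Their Own Rules?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Tavafoghi, Poolla and Varaiya showed that a wage floor imposed on a monopoly transportation network company (TNC) can benefit both drivers and passengers. They left open the equilibrium of two competing platforms. In their model passengers choose by average waiting time, and we show that every outcome with two active platforms is then unstable. We solve the duopoly in which every passenger instead compares the fare and pickup time actually quoted by each platform. The market is one zone in steady state, with Poisson-distributed idle vehicles, flat fares, a common value of time, continuous log-concave demand and continuous labor supply.

In every viable market a pure-strategy equilibrium exists, and its outcome is unique up to market shares. Commissions are zero. The monopoly conclusions are reversed: a binding floor, met by admitting drivers until pay falls to the floor, reduces employment and rides, while a fleet cap raises wages.

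Our main theorem bounds what regulation can add. No subsidy-free regulation of fares, fleets or pay that maintains the equilibrium wage can raise total surplus by more than 2.4% of passenger surplus. In the same model, the unregulated duopoly attains at least 97.6% of the total surplus of a monopoly under its best wage floor.

## 1. Introduction

During 2018 New York City intervened twice in the ride-hailing market. It froze the number of TNC vehicles, and it tied driver pay per trip to the fraction of time that a company keeps its drivers occupied. Uber warned that fares would rise. Lyft objected that a larger company has higher utilization, so the formula would favor its rival [1].

Li et al. [1] gave the wage floor a strong defense. A monopoly platform restricts hiring to hold wages down, and a moderate floor removes that motive. Employment and ridership then grow together, a result they call a cheap lunch. They also found that a cap lowers driver pay.

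New York, however, has two large platforms. Li et al. formulate a duopoly [1, Section 8.2], but leave existence and uniqueness of its equilibrium open because the problem is not convex. They suggest that the platforms might separate into a fast expensive service and a slow cheap one. Behind this problem is a policy question. Competition restrains prices, but splitting a fleet in half multiplies waiting time by $\sqrt2$. Can competition do the work of a regulator in such a market?

This paper shows that it nearly can, if passengers compare quotes. We keep the square-root waiting law, the reservation costs and the reservation wages of [1]. We change one behavioral assumption: a passenger responds to the pickup times offered to her, rather than to their averages. The following results hold in a viable single-zone market with Poisson idle vehicles, flat fares, a common value of time and log-concave demand.

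- The duopoly has a unique pure-strategy equilibrium outcome, up to market shares. Active platforms charge the same fare and pass all of it to drivers (Theorem 1).
- When drivers are admitted until pay falls to the floor, every binding floor raises the fare and reduces employment, rides and passenger surplus. A binding cap raises the wage (Theorem 2 and Corollary 1).
- Consider any arrangement of fares and fleets whose revenue can pay drivers the equilibrium wage. It raises total surplus by at most 2.4% of equilibrium passenger surplus. If it has at least as many idle vehicles as the equilibrium, it does not raise total surplus at all (Theorem 3).

The constant 2.4% does not depend on the demand curve, the labor supply, the value of time or the size of the market. For the averaged model of [1], we prove that all two-platform outcomes are unstable (Proposition 1). We do not classify its unstable Nash equilibria.

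**Related Work**: Douglas [2] and Arnott [3] identified the scale economies of taxi service, which imply that the first-best outcome needs a subsidy. Zha, Yin and Yang [4] show that platform competition need not improve welfare, because it fragments the market. Zhang and Nie [5] find that a minimum wage can repair a destructive wage war between platforms that share drivers. Ghasemi et al. [6] simulate floors and driver lockouts in a duopoly.

The closest work is by Zhou et al. [7]. They prove that an integrator which pools competing platforms raises demand and welfare. Their fleets are fixed, and the integrator assigns the nearest vehicle regardless of fare. Here fleets and wages are endogenous, passengers trade fare against pickup time, and the benchmark is the best regulated outcome. We know of no earlier bound, uniform over demand and supply curves, on what regulation can add to a ride-hailing duopoly.

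Several ingredients are known. Tipping and zero-profit competition occur in other platform models [8, 9]. Our equilibrium resembles monopolistic competition with random match values [10], and platforms act like the market makers of competitive search [11]. Caplin and Nalebuff [12] used log-concavity to establish price equilibria, and Anderson, de Palma and Nesterov [13] connected it to excess entry. Our reduction to a single fare is an ironing argument in the spirit of Myerson [14].

## 2. Duopoly Environment

The city sets the rules. Each platform $i=1,2$ then posts an *offer* $(p_i,d_i)$, consisting of a fare $p_i\ge0$ and a driver payment $d_i\ge0$ per trip. Each driver joins at most one platform and cares only about earnings. Passengers choose last.

The market is in steady state, and a trip occupies a vehicle for a fixed mean time $\tau>0$. If platform $i$ has $I_i$ idle vehicles and serves $\lambda_i$ rides per unit time, it has $N_i=I_i+\tau\lambda_i$ drivers. Its profit is $\Pi_i=(p_i-d_i)\lambda_i$. We call it *active* if $I_i>0$.

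A passenger's cost is the fare plus $\alpha$ times her wait. Let $D(c)$ be the arrival rate of passengers whose reservation cost is at least $c$. Let $S(w)$ be the number of drivers whose reservation wage is at most $w$. In the notation of [1], $D=\lambda_0(1-F_p)$, $S=N_0F_d$, $\tau=1/\mu$ and $\beta=1$.

Section 3 describes the market response to a pair of offers, and Section 4 solves the game. Sections 5 and 6 treat floors and caps. Section 7 bounds the gains from general regulation. Sections 8 and 9 give extensions and conclusions. The longer proofs are in the appendix.

## 3. Market Equilibrium Model

### 3.1 Choice by Average Waiting Time

In [1, Section 8.2], passengers know the mean wait $t(I_i)$ at each platform. A market equilibrium with two active platforms satisfies

$$
\begin{aligned}
&p_1+\alpha t(I_1)=p_2+\alpha t(I_2)=c, && \lambda_1+\lambda_2=D(c),\\
&\lambda_1d_1/N_1=\lambda_2d_2/N_2=w, && N_1+N_2=S(w).
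\end{aligned}\tag{1}
$$

**Proposition 1.** *For any $t,D,S$, take a solution of (1) with $\lambda_i,I_i,d_i>0$. Move $\varepsilon\in(0,\tau\lambda_2)$ drivers from platform 2 to platform 1. The passenger conditions are restored by moving $\varepsilon/\tau$ rides per unit time in the same direction. Platform 1 then pays more than $w$, platform 2 pays less than $w$, and the gap increases with $\varepsilon$.*

*Proof.* The two moves leave $I_1$, $I_2$ and $\lambda_1+\lambda_2$ unchanged, so the first line of (1) still holds. Earnings at platform $i$ are $(d_i/\tau)(1-I_i/N_i)$, which is strictly increasing in $N_i$. ∎

Thus an arbitrarily small group of drivers gains by switching, and its move encourages others to follow. This holds at every two-platform Nash equilibrium that the averaged game may have.

### 3.2 Choice by Quoted Pickup Time

An app reports the pickup time of a particular vehicle. Even a small platform sometimes has the nearest one, and averaging hides this.

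We model the two idle fleets as independent homogeneous Poisson processes in the plane. This is the large-fleet version of the independent uniform locations in [1]. The pickup time $T_i$ of platform $i$'s nearest vehicle satisfies

$$\Pr(T_i>t)=\exp\!\big(-\pi I_it^2/(4M^2)\big).$$

Its mean is $M/\sqrt{I_i}$, the square-root law. We measure money in units of $2\alpha M/\sqrt\pi$. The waiting cost $X_i$ then satisfies $\Pr(X_i>x)=e^{-I_ix^2}$.

**Assumption 1.** *The function $D:\mathbb R\to[0,\lambda_0]$ is continuous, nonincreasing and log-concave, and $D(c)\to0$ as $c\to\infty$. The function $S:[0,\infty)\to[0,N_0]$ is continuous and nondecreasing, with $S(0)=0$.*

This covers the uniform reservation costs used in the examples of [1], as well as exponential, normal and logistic ones. Put $\bar c=\sup\{c:D(c)>0\}$, which may be infinite. Log-concavity makes $D$ decay at least exponentially, so all integrals below converge.

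### 3.3 Passenger and Driver Incentives

**Passenger Incentives**: A passenger takes the best quote $C=\min_i(p_i+X_i)$ if it is below her reservation cost, which is independent of the vehicle locations. We have

$$\Pr(C>c)=e^{-\Lambda(c)},\qquad \Lambda(c)=\sum_iI_i(c-p_i)_+^2 .$$

Platform $i$'s quote has hazard rate $2I_i(c-p_i)_+$. Therefore

$$\lambda_i=I_i\,g(p_i),\qquad g(q)=2\int(c-q)_+D(c)e^{-\Lambda(c)}\,dc. \tag{2}$$

Here $g(q)$ is the rate at which one idle vehicle with fare $q$ is hired. Passenger surplus is $U=\mathbb E\,V(C)$, where $V(c)=\int_c^\infty D$.

When all $I$ idle vehicles have the same fare $p$, we use the moments

$$m_k(p,I)=\int_0^\infty x^kD(p+x)e^{-Ix^2}dx .$$

The hiring rate is then $G(p,I)=2m_1(p,I)$. With $\Pr(X>x)=e^{-Ix^2}$, rides and surplus are

$$
\begin{aligned}
\lambda(p,I)&=\mathbb E\,D(p+X)=2Im_1(p,I),\\
U(p,I)&=\mathbb E\,V(p+X)=\int_0^\infty D(p+x)\big(1-e^{-Ix^2}\big)dx .
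\end{aligned}\tag{3}
$$

All three functions are nonincreasing in $p$. For $p<\bar c$, a larger $I$ strictly lowers $G$ and strictly raises $\lambda$ and $U$.

**Driver Incentives**: A driver on platform $i$ alternates between idle periods of mean $1/g(p_i)$ and trips of mean $\tau$. Drivers choose the better-paying platform, so the market wage $w$ satisfies

$$w_i:=\frac{d_i\,g(p_i)}{1+\tau g(p_i)}\le w,\qquad\text{with equality if } I_i>0. \tag{4}$$

Let $w_f\ge0$ be the wage floor and $N=N_1+N_2$. The labor market condition is

$$w\ge w_f,\qquad N\le S(w),\qquad N=S(w)\ \text{ if } w>w_f. \tag{5}$$

Thus drivers are turned away only when this is needed to keep pay at the floor. The unregulated case is $w_f=0$. A cap $N_{cap}>0$ replaces $S$ by $\min\{S,N_{cap}\}$. A *market equilibrium* is a triple $(I_1,I_2,w)$ satisfying (2), (4) and (5).

**Remark 1.** The function $g$ is common to both platforms. At equal fares they have the same utilization $\tau g/(1+\tau g)$, whatever their sizes. Comparing quotes removes the size advantage behind both Lyft's objection and Proposition 1.

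The most that a lone driver could earn is

$$\bar w=\max_{q\ge0}\frac{q\,G(q,0)}{1+\tau G(q,0)}.$$

**Assumption 2 (viability).** *$S(\bar w)>0$ and $w_f<\bar w$.*

Assumptions 1 and 2 are in force from here on.

## 4. Duopoly decisions in absence of regulation

### 4.1 Equilibrium Pricing

An *equilibrium* consists of a pair of offers and a rule that selects a market equilibrium after every pair of offers, such that neither platform gains by changing its offer. This is subgame perfection in pure strategies. We place no restriction on the selection rule.

The equilibrium is described by two equations in $p<\bar c$ and $I>0$:

$$p-\tau w=\frac{m_1(p,I)}{m_0(p,I)},\qquad (p-\tau w)\,G(p,I)=w. \tag{6}$$

The first says that $p$ is the fare an individual driver would choose when all others charge $p$. The second says that this fare pays exactly the wage $w$.

**Proposition 2.** *For $0<w<\bar w$, system (6) has a unique solution $(p(w),I(w))$. For $w\ge\bar w$ it has none. The function $p(w)$ is strictly increasing and $I(w)$ is strictly decreasing. The demand for drivers,*

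$$N(w)=I(w)+\tau\lambda(p(w),I(w)),$$

*is continuous and strictly decreasing on $(0,\bar w)$, with limits $\infty$ and $0$.*

The proof is in Appendix B. It follows that $N(w)=S(w)$ has a unique root $w^*\in(0,\bar w)$. The only wage at which $N(w)$ satisfies (5) is $\hat w=\max\{w^*,w_f\}$. Stars will denote unregulated values, such as $p^*=p(w^*)$ and $U^*=U(p^*,I^*)$.

**Theorem 1.** *Under Assumptions 1 and 2, every pair of offers has a market equilibrium. There is an equilibrium in which both platforms offer $p_i=d_i=p(\hat w)$, with any division of the drivers between them. In every equilibrium, each active platform makes this offer, the idle vehicles total $I(\hat w)$, and the wage is $\hat w$.*

The proof is in Appendix C. In particular, heterogeneous reservation costs do not split the market into a premium and a discount service.

**Remark 2.** Zero commission alone does not determine the outcome. A whole curve of fares and fleets breaks even, from cheap and slow to expensive and fast. The first equation of (6) selects one point on that curve, and Section 7 shows that this point is nearly the best.

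### 4.2 Numerical Example

**Parameters:** We take the Manhattan parameters of [1], in dollars and minutes, without recalibration:

$$\alpha=3.2,\quad M=226,\quad \tau=16.3,\quad D(c)=1512(1-0.0262c)_+\ \ (c\ge0),\quad S(w)=13512\min\{w,1\}.$$

**Results:** The table gives rounded values, for illustration only. All columns use quoted pickup times. The monopoly columns solve the first-order conditions of problem (7) below. The floor shown is the highest at which the monopoly hires every willing driver.

| | Monopoly | Monopoly with floor | Unregulated duopoly |
|---|---|---|---|
| Drivers | 4,600 | 7,600 | 9,000 |
| Rides per minute | 180 | 290 | 360 |
| Fare (dollars) | 18.7 | 18.1 | 16.4 |
| Wage (dollars per hour) | 20.2 | 33.8 | 39.8 |
| Mean time to nearest idle vehicle (min) | 5.7 | 4.2 | 4.1 |
| Passenger surplus (thousand dollars per hour) | 58 | 101 | 140 |
| Total surplus (thousand dollars per hour) | 215 | 290 | 319 |

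## 5. Duopoly decisions with wage floor

We first check that the cheap lunch survives our change of demand model when there is only one platform. As in [1], a monopoly solves

$$\max_{p\ge0,\ I\ge0,\ w\ge w_f}\ p\lambda(p,I)-wN\qquad\text{subject to}\qquad N=I+\tau\lambda(p,I)\le S(w). \tag{7}$$

**Proposition 3.** *Suppose reservation costs have a log-concave density. Suppose (7) with $w_f=0$ has a unique solution, with positive profit and wage $\tilde w$, and that $S$ is continuously differentiable near $\tilde w$ with $S'(\tilde w)>0$. Then every floor slightly above $\tilde w$ strictly increases the monopoly's drivers and rides.*

The proof is in Appendix D. With a second platform the conclusion is reversed, for large floors as well as small ones.

**Theorem 2.** *Under Assumptions 1 and 2 and the admission rule (5), a floor $w_f\le w^*$ has no effect on the duopoly. As $w_f$ rises from $w^*$ toward $\bar w$, the fare strictly increases, while idle vehicles, drivers, rides and passenger surplus strictly decrease.*

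*Proof.* By Theorem 1, the outcome is $(p(\hat w),I(\hat w))$ with $\hat w=\max\{w^*,w_f\}$. Apply Proposition 2 and the monotonicity of the functions in (3). ∎

**Discussion:** A monopoly pays for the floor out of its rent. The duopoly has no rent, so the floor must be financed by higher fares and less idle time.

## 6. Duopoly decisions with cap on number of drivers

**Corollary 1.** *With no floor, a cap $0<N_{cap}<N^*$ raises the duopoly wage to the unique $w>w^*$ with $N(w)=N_{cap}$. Fares, fleets and rides are the same as under a floor at that wage.*

*Proof.* At this wage $S(w)\ge N^*>N_{cap}$, so $N(w)=\min\{S(w),N_{cap}\}$. Apply Theorem 1 to the capped supply. ∎

A capped monopoly lowers pay until only $N_{cap}$ drivers wish to work [1]. Competing platforms bid for the permitted drivers, who therefore keep the scarcity rent.

## 7. Limits of general regulation

A city could also cap fares, limit commissions or license several classes of service. Platforms could lock out more drivers than (5) requires. To cover all of these, we compare the equilibrium with every arrangement they could produce.

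An *arrangement* is a finite list of flat fares $p_i$ and idle fleets $I_i$, staffed by any set of drivers. Fares include any taxes, and passengers choose as in (2). Write

$$I=\sum_iI_i,\qquad N=I+\tau\sum_i\lambda_i,\qquad R=\sum_ip_i\lambda_i .$$

Total surplus is $W=U+R-\Gamma$, where $\Gamma$ is the sum of the reservation wages of the drivers employed. If drivers earn at least $w^*$ on average and no outside subsidy is used, then $R\ge w^*N$.

### 7.1 A No-Cheap-Lunch Theorem

**Theorem 3.** *Under Assumptions 1 and 2, every arrangement with $R\ge w^*N$ satisfies*

$$U+(R-w^*N)\le1.024\,U^*\qquad\text{and}\qquad W\le W^*+0.024\,U^*. \tag{8}$$

*If also $I\ge I^*$, then $U+(R-w^*N)\le U^*$ and $W\le W^*$.*

The proof is in Appendix E. It first shows that one fare is as good as many. It then uses a convexity that is hidden in the original variables: rides and passenger surplus are both log-concave in $(p,\log I)$. This reduces the global comparison to an inequality among five moments at the equilibrium.

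The term $R-w^*N$ is the money available for higher pay. Apart from an allowance of $0.024\,U^*$, every dollar of it comes out of passenger surplus. The last assertion has no allowance. Higher pay, at least as many idle vehicles, and no loss to passengers cannot occur together without a subsidy.

**Example:** In Section 4.2, the allowance is about 3,400 dollars per hour, or 1.1% of total surplus. The floor adds about 75,000 dollars per hour to the surplus of the monopoly market.

### 7.2 Comparison with a Regulated Monopoly

The next result also covers floors below $w^*$.

**Corollary 2.** *Under any floor and any cap, every solution of the monopoly problem (7) satisfies (8). Hence the unregulated duopoly attains at least 97.6% of its total surplus.*

*Proof.* Suppose $N\le N^*$. The monopoly could keep its drivers and wage and charge $p^*$. It would then have at most $I^*$ idle vehicles, so its revenue per driver, $p^*G/(1+\tau G)$, would be at least $w^*$. Optimality gives $R\ge w^*N$.

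Suppose instead that $N>N^*=S(w^*)$. Then $w>w^*$. The monopoly can shut down, so $R\ge wN\ge w^*N$.

Theorem 3 applies in both cases. Since $U^*\le W^*$, it gives $W\le1.024\,W^*$. ∎

## 8. Extensions

### 8.1 Many Platforms

The same outcome results from free entry of platforms. Consider a market equilibrium with finitely many offers, none of which loses money. Suppose that, at the prevailing $g$, no new offer with positive commission would pay a driver more than $w$. Then $(q-\tau w)g(q)\le w$ for all $q$, and Assumption 2 rules out an empty market. For an active platform,

$$w=(d_i-\tau w)g(p_i)\le(p_i-\tau w)g(p_i)\le w .$$

So $d_i=p_i$, and $p_i$ is the unique maximizer in Lemma 1 below. Hence (6) holds, and the outcome is that of Theorem 1.

### 8.2 Scope of the Model

The results require every passenger to compare quotes. They describe a market that a city could try to create, and observed commissions show that current markets differ from it. Partial comparison, unequal values of time, fares that vary with pickup distance, and transfers between zones are not covered.

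As in [1], service time does not depend on pickup distance, and independence of idle locations is an approximation that dispatch dynamics can violate [15]. Our surplus omits road congestion, which is a separate reason to regulate. We do not claim that 1.024 is the best constant.

## 9. Conclusion

The value of a wage floor depends on how passengers choose. If they choose by average waiting time, two platforms cannot coexist stably in the model of [1]. If they all compare quotes, then under our assumptions the duopoly has a unique aggregate outcome. No subsidy-free arrangement that maintains driver pay improves on it by more than 2.4% of passenger surplus.

This suggests a rule that needs no estimate of demand or labor supply: require platforms to make their fares and pickup times available side by side. How many passengers must use that information for the result to hold approximately remains open.

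## Appendix

### A: Two Log-Concavity Lemmas

We use Prékopa's theorem [16]: if $F(x,t)$ is jointly log-concave and integrable in $t$, then $\int F(x,t)\,dt$ is log-concave in $x$. We also use the elementary fact that reweighting a density by a nonincreasing function cannot raise the mean of a nondecreasing function.

**Lemma 1.** *Fix any finite list of fares and idle fleets, and let $\tau w<\bar c$. Then $(q-\tau w)g(q)$ has a unique maximizer, which is its only stationary point in $(\tau w,\bar c)$. If all vehicles have fare $p<\bar c$, this maximizer equals $p$ exactly when the first equation of (6) holds.*

*Proof.* Since $\Lambda$ is convex, the integrand in (2) is log-concave in $(q,c)$. So $g$ is log-concave. It is continuously differentiable, and positive exactly when $q<\bar c$.

The product $(q-\tau w)g(q)$ is therefore strictly log-concave on $(\tau w,\bar c)$. It tends to zero at both ends and is nonpositive elsewhere. This proves the first claim. With a common fare, $g(p)=2m_1$ and $g'(p)=-2m_0$, which proves the second. ∎

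**Lemma 2.** *The functions $\lambda(p,I)$ and $U(p,I)$ are jointly log-concave in $(p,\log I)$.*

*Proof.* Let $H$ be $D$ or $V$. Both are nonincreasing and log-concave, the latter by Prékopa's theorem. Substituting $x=e^t$ gives

$$\mathbb E\,H(p+X)=\int_{\mathbb R}H(p+e^t)\cdot2\exp\!\big(\log I+2t-e^{\log I+2t}\big)\,dt .$$

The first factor is log-concave in $(p,t)$, because $p+e^t$ is convex and $\log H$ is concave and nonincreasing. The second is log-concave in $(\log I,t)$. Apply Prékopa's theorem. ∎

### B: Proof of Proposition 2

Let $m=m_1/m_0$. This is the mean of the density proportional to $D(p+x)e^{-Ix^2}$ on $x\ge0$. Raising $p$ reweights this density by a nonincreasing function, since $D$ is log-concave. Raising $I$ reweights it by a strictly decreasing function. Hence $m$ is nonincreasing in $p$ and strictly decreasing in $I$.

**Fare**: Fix $w\in[0,\bar w]$ and $I\ge0$. The definition of $\bar w$ gives $\tau w<\bar c$. The function $p-m(p,I)$ is continuous and strictly increasing. It is below $\tau w$ at $p=\tau w$. It tends to $\bar c$ as $p\uparrow\bar c$, because $m\le\bar c-p$ when $\bar c$ is finite, and $m$ stays bounded otherwise.

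So the first equation of (6) has a unique root $\phi(w,I)$. This root is continuous, strictly increasing in $w$ and strictly decreasing in $I$.

**Fleet**: Write $g(q;p,I)$ for (2) when all vehicles have fare $p$. By Lemma 1,

$$J(w,I):=(\phi-\tau w)\,G(\phi,I)=\max_q\,(q-\tau w)\,g(q;\phi,I).$$

If $I'>I$, then $\phi'=\phi(w,I')<\phi$, so $I'(c-\phi')^2>I(c-\phi)_+^2$ for $c>\phi'$. Therefore

$$J(w,I')<(\phi'-\tau w)\,g(\phi';\phi,I)\le J(w,I).$$

We also have $J=m(\phi,I)G(\phi,I)$. This shows that $J$ is positive and nonincreasing in $w$. Since $G\le\lambda_0/I$, it also shows that $J\to0$ as $I\to\infty$.

By the definition of $\bar w$, we have $J(w,0)>w$ for $w<\bar w$, and $J(\bar w,0)=\bar w$. Hence $J(w,I)=w$ has a unique root $I(w)>0$ for each $w\in(0,\bar w)$. It is continuous and strictly decreasing, so $p(w)=\phi(w,I(w))$ is strictly increasing.

For each fixed $I>0$, we have $J(0,I)>0$ and $J(\bar w,I)<\bar w$. So $I(w)$ tends to $\infty$ as $w\downarrow0$ and to $0$ as $w\uparrow\bar w$. The claims about $N(w)$ follow from (3).

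Finally, any solution of (6) has $w=pG/(1+\tau G)$ with $G=G(p,I)<G(p,0)$. This forces $w<\bar w$. ∎

### C: Proof of Theorem 1

**Market equilibria**: Fix the offers and let $w_{\max}=1+\max\{w_f,d_1/\tau,d_2/\tau\}$. Compose the continuous map

$$(I_1,I_2,w)\mapsto\big(I_1+w_1-w,\ I_2+w_2-w,\ w+N-S(w)\big)$$

with the projection onto $[0,N_0+1]^2\times[w_f,w_{\max}]$. Brouwer's theorem gives a fixed point.

If $w<w_{\max}$, the third coordinate gives (5). If $w=w_{\max}$, then $w_i<w$ forces $N=0$. The third coordinate then gives $S(w)=0$, and (5) again holds. In either case $I_i\le N_0$, so the first two coordinates give (4).

We record three facts.

(i) An active platform has $d_i>0$, $p_i<\bar c$ and $\lambda_i>0$. Indeed, $N>0$ requires $w>0$.

(ii) If two market equilibria, for any offers, have wages $w'>w$, then $N'=S(w')\ge S(w)\ge N$.

(iii) Call a market equilibrium for a single offer *solo*. If $I$ and $I'$ are solo idle fleets for $(p,d)$ and $(p,d')$ with $d'\ge d$, then $I'\ge I$. Otherwise $G(p,I')>G(p,I)$ would give $w'>w$, while (3) would give $N'<N$, contradicting (ii). In particular, each offer has a unique solo idle fleet.

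**Existence**: Let both platforms offer $p_i=d_i=p(\hat w)$. Any division of $I(\hat w)$ is a market equilibrium with wage $\hat w$, and profits are zero.

A deviation $(q,d)$ with $d\ge q$ cannot earn a positive profit. After a deviation with $d<q$, assign all $I(\hat w)$ idle vehicles to the other platform. Lemma 1 and (6) give $(q-\tau\hat w)g(q)\le\hat w$, so the deviating platform would pay strictly less than $\hat w$. The assignment is therefore a market equilibrium, and the deviation earns nothing.

**Zero profit**: Take any equilibrium. Profits are nonnegative, since a platform can offer $d_i=p_i$. Suppose $\Pi_2\ge\Pi_1$ and $\Pi_2>0$. Mark the solo quantities of $(p_2,d_2)$ by a superscript $\circ$.

Let platform 1 deviate to $(p_2,d)$ with $d_2<d<p_2$. By (4), platform 2 is inactive in every resulting market equilibrium. By (iii), platform 1 serves at least $\lambda^\circ$ rides. Letting $d\downarrow d_2$ gives

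$$\Pi_1\ge(p_2-d_2)\lambda^\circ. \tag{9}$$

If $I_1=0$, then $\lambda^\circ=\lambda_2$ and $\Pi_1=0$, contradicting (9).

If $I_1>0$, then $g(p_2)<G(p_2,I_2)$. We claim that $\lambda^\circ>\lambda_2$.

- If $I^\circ\ge I_2$, then $\lambda^\circ\ge\lambda(p_2,I_2)>\lambda_2$.
- If $I^\circ<I_2$, then $G(p_2,I^\circ)>g(p_2)$. The solo market has more rides per driver and a higher wage. By (ii) it has at least $N_2$ drivers, so again $\lambda^\circ>\lambda_2$.

Now (9) gives $\Pi_1>\Pi_2$, a contradiction. Both profits are zero.

**Uniqueness**: Fix either platform $j$. Let $I^\circ$ be the solo idle fleet of its offer, and $g^\circ$ the associated hiring rate. Any deviation $(q,d)$ of its rival with $d<q$ must leave the rival inactive, by (i) and zero profit. The selected market equilibrium is then solo for $j$, and its wage is at least $dg^\circ(q)/(1+\tau g^\circ(q))$.

If $I^\circ=0$, this lower bound can be made arbitrarily close to $\bar w$. Assumption 2 and (5) then force $N>0$, a contradiction. So $I^\circ>0$, and (4) determines the solo wage $w^\circ$. Letting $d\uparrow q$ gives

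$$(q-\tau w^\circ)\,g^\circ(q)\le w^\circ\qquad\text{for all } q. \tag{10}$$

Some platform is active in the original equilibrium, since otherwise zero would be a solo idle fleet. Let $j$ be any active platform. Zero profit gives $d_j=p_j$, so (10) is an equality at $q=p_j$. By Lemma 1, $(p_j,I^\circ,w^\circ)$ solves (6). It also satisfies (5), so $w^\circ=\hat w$ and $p_j=p(\hat w)$.

All active platforms thus make the same offer. Their combined fleet is a solo market equilibrium for that offer, and (iii) completes the proof. ∎

### D: Proof of Proposition 3

Mark the unregulated solution by tildes. As $w_f\downarrow\tilde w$, optimal profit tends to its unregulated value, because $(\tilde p,\tilde I,w_f)$ is feasible. The optimizers stay in a compact set. Indeed, $I\le N_0$, and profit bounded away from zero bounds $p$ above, then $N$ below, and then $w$ above. By uniqueness, the optimizers converge to $(\tilde p,\tilde I,\tilde w)$.

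**Drivers**: Express revenue as a continuously differentiable function $R(p,N)$. The unregulated supply constraint binds, and the first-order condition in $w$ gives

$$\partial_NR(\tilde p,\tilde N)=\tilde w+\tilde N/S'(\tilde w)>\tilde w .$$

A regulated optimum with $N<S(w)$ would satisfy $\partial_NR=w$. By continuity this is impossible for floors near $\tilde w$. Hence $N=S(w)\ge S(w_f)>\tilde N$.

**Rides**: Let $P(\lambda,I)$ be the real fare that produces $\lambda\in(0,\lambda_0)$ rides with $I$ idle vehicles. With $f=-D'$, implicit differentiation gives

$$\partial_IP=\frac1{2I}\cdot\frac{\int_0^\infty x^2f(P+x)e^{-Ix^2}dx}{\int_0^\infty xf(P+x)e^{-Ix^2}dx}>0 .$$

Since $f$ is log-concave, the ratio is nonincreasing in $P$. So $\partial_IP$ is nondecreasing in $\lambda$. By Lemma 2, $P$ is concave in $\log I$, so $\partial_IP$ is nonincreasing in $I$.

Given $N$, the monopoly maximizes $\Psi(\lambda,N)=\lambda P(\lambda,N-\tau\lambda)$. For $N>\tilde N$ and $\tau\lambda<\tilde N$,

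$$\Psi(\lambda,N)=\Psi(\lambda,\tilde N)+\lambda\int_{\tilde N}^N\partial_IP(\lambda,n-\tau\lambda)\,dn .$$

The integral is positive and nondecreasing in $\lambda$. Hence every $\lambda<\tilde\lambda$ is worse than $\tilde\lambda$, and $\Psi(\cdot,N)$ has positive derivative at $\tilde\lambda$. Every maximizer exceeds $\tilde\lambda$. ∎

### E: Proof of Theorem 3

The empty arrangement is trivial, so assume $I>0$. Put $\kappa=\tau w^*$. We use two lemmas, proved in Appendix F.

**Lemma 3.** *If $R\ge w^*N$, there is a fare $p\in(\kappa,\bar c)$ with*

$$(p-\kappa)\lambda(p,I)=w^*I\qquad\text{and}\qquad U(p,I)\ge U+R-w^*N .$$

**Lemma 4.** *Let $m_k=m_k(p^*,I^*)$, $r_j=m_{j+1}^2/(m_jm_{j+2})$ and $A=2r_0(1-r_1)$. Then $0\le A\le2/5$ and $Ar_1r_2\le45/224$.*

Let $p$ be given by Lemma 3. It suffices to bound $U(p,I)$. All moments below are evaluated at $(p^*,I^*)$.

**Tangent inequalities**: Define

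$$y=\frac{p-\kappa}{p^*-\kappa},\qquad \ell=\log\frac I{I^*},\qquad b=\frac{2I^*m_2}{m_0},\qquad u=\frac{I^*m_3}{m_1},\qquad z=\frac{2I^*(m_1m_3-m_2^2)}{m_0m_2}.$$

Note that $z=Au\ge0$. Substitute $c=p+x$ in (3) and differentiate under the integral. At the equilibrium,

$$\frac{\partial\log\lambda}{\partial p}=-(1-b)\frac{m_0}{m_1},\qquad \frac{\partial\log\lambda}{\partial\log I}=1-u,\qquad \frac{\partial U}{\partial p}=-2I^*m_1,\qquad \frac{\partial U}{\partial\log I}=I^*m_2 .$$

By (6), $p-p^*=(y-1)m_1/m_0$. Both $(p,I)$ and $(p^*,I^*)$ break even at wage $w^*$, so $\ell=\log y+\log(\lambda(p,I)/\lambda^*)$. By Lemma 2, $\log\lambda$ lies below its tangent plane. Hence

$$u\ell\le\log y-(1-b)(y-1). \tag{11}$$

The tangent plane of $\log U$ gives

$$U^*\log\frac{U(p,I)}{U^*}\le-\frac{2I^*m_1^2}{m_0}(y-1)+I^*m_2\,\ell .$$

Insert (11), using $I^*m_2/u=m_1m_2/m_3$ and $2I^*m_1^2/m_0=(b+z)m_1m_2/m_3$. The result is

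$$U^*\log\frac{U(p,I)}{U^*}\le\frac{m_1m_2}{m_3}\big[\log y-(1+z)(y-1)\big]. \tag{12}$$

**The case $I\ge I^*$**: Here $\ell\ge0$, so (11) gives $b(y-1)\ge y-1-\log y\ge0$. Thus $y\ge1$, and the bracket in (12) is nonpositive. Hence $U(p,I)\le U^*$.

**The general case**: The bracket in (12) is largest at $y=1/(1+z)$. Its value there is $z-\log(1+z)\le z^2/(2+z)$.

Let $F(s)=(e^s-1)/s$, a convex function, and set $s=I^*m_4/m_2$. With $h(x)=D(p^*+x)e^{-I^*x^2}$, Jensen's inequality gives

$$U^*=I^*\int_0^\infty x^2h(x)\,F(I^*x^2)\,dx\ \ge\ I^*m_2F(s).$$

Since $u=r_1r_2s$, Lemma 4 gives $z=Ar_1r_2s\le0.201s$. Therefore

$$\log\frac{U(p,I)}{U^*}\le\frac{z^2}{u(2+z)F(s)}=\frac{Az}{(2+z)F(s)}\le\frac{0.0402\,s}{(1+s/10)F(s)} .$$

Now use $F(s)\ge1+s/2+s^2/6+s^3/24$ and then $s^2\ge3s-9/4$:

$$
\begin{aligned}
\frac{(1+s/10)F(s)}s&\ge\frac1s+\frac35+\frac{13}{60}s+\frac7{120}s^2\\
&\ge\frac1s+\frac{47}{120}s+\frac{15}{32}\ \ge\ 2\sqrt{\frac{47}{120}}+\frac{15}{32}\ >\ 1.72 .
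\end{aligned}
$$

So $\log(U(p,I)/U^*)<0.0234<\log1.024$. With Lemma 3, this proves the first inequality in (8).

**Total surplus**: A driver with reservation wage $a$ contributes at most $(w^*-a)_+$ to $w^*N-\Gamma$. The equilibrium employs exactly the drivers with $a\le w^*$. Hence $w^*N-\Gamma\le w^*N^*-\Gamma^*=W^*-U^*$, and

$$W-W^*\le U+(R-w^*N)-U^* .$$

Both claims about $W$ follow. ∎

### F: Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Discard empty fleets and let $\psi=\sqrt{\Lambda/I}$ on $(\min_ip_i,\infty)$. This function increases strictly from $0$ to $\infty$. By the Cauchy–Schwarz inequality,

$$\psi'(c)=\frac{\sum_iI_i(c-p_i)_+}{\sqrt{I\Lambda(c)}}\le1 .$$

Put $X=\psi(C)$ and $Q=C-X$. Then $\Pr(X>x)=e^{-Ix^2}$, and $Q=Q(X)$ is a nondecreasing function of $X$.

Since $\psi\Lambda'=2\Lambda\psi'\le2\Lambda$, equation (2) gives

$$R=\int(c\Lambda'-2\Lambda)De^{-\Lambda}dc\le\int(c-\psi)\Lambda'De^{-\Lambda}dc=\mathbb E[Q\,D(C)].$$

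Total rides are $\mathbb E\,D(C)$. Therefore

$$B:=\mathbb E[(Q-\kappa)D(Q+X)]\ \ge\ R-w^*N+w^*I\ \ge\ w^*I>0. \tag{13}$$

In particular $U>0$. Convexity of $V$ gives $V(\kappa+X)\ge V(Q+X)+(Q-\kappa)D(Q+X)$, so $U(\kappa,I)>U$. Also $U(q,I)\to0$ as $q\uparrow\bar c$. Hence some $q_0\in(\kappa,\bar c)$ has $U(q_0,I)=U$. We claim that

$$(q_0-\kappa)\lambda(q_0,I)\ge B. \tag{14}$$

Suppose first that $Q(x)\le q_0$ whenever $q_0+x<\bar c$. Then $V(Q+X)\ge V(q_0+X)$, and the two sides have equal means. Almost surely, either $Q=q_0$ or both arguments are at least $\bar c$. So (14) holds with equality.

Otherwise $x_0=\inf\{x>0:Q(x)>q_0\}$ satisfies $q_0+x_0<\bar c$. Let $\theta$ be the right derivative of $-\log D$, which is nonnegative and nondecreasing. Put $\nu=(q_0-\kappa)\theta(q_0+x_0)$ and

$$L_x(q)=(q-\kappa)D(q+x)+(1-\nu)V(q+x).$$

This function is continuous and vanishes for $q+x\ge\bar c$. Elsewhere its right derivative is

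$$D(q+x)\,[\nu-(q-\kappa)\theta(q+x)].$$

If $x<x_0$, then $Q(x)\le q_0$ and $L_x$ is nondecreasing up to $q_0$. If $x>x_0$, then $Q(x)\ge q_0$ and $L_x$ is nonincreasing beyond $q_0$. In both cases $L_x(Q(x))\le L_x(q_0)$. Take expectations. The terms in $V$ cancel, which proves (14).

By (13), (14) and continuity, some $p\in(\kappa,q_0]$ has $(p-\kappa)\lambda(p,I)=w^*I$. The function $U(q,I)+(q-\kappa)\lambda(q,I)$ has derivative $(q-\kappa)\partial_q\lambda\le0$ for $q\ge\kappa$. Hence

$$U(p,I)+w^*I\ \ge\ U+B\ \ge\ U+R-w^*N+w^*I. \qquad ∎$$

**Proof of Lemma 4.** The function $h(x)=D(p^*+x)e^{-I^*x^2}$ is continuous, nonincreasing and log-concave. Integration by parts shows that $km_{k-1}/m_k$ is the mean of the nondecreasing function $-h'/h$ under the density proportional to $x^kh$. It is therefore nondecreasing in $k$, a classical fact [17]. This gives $r_1\ge2/3$ and $r_2\ge3/4$.

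The numbers $\sigma_k=(k+1)m_k$ are the moments of the positive measure $\sigma(dx)=-xh'(x)\,dx$. Put $\rho_j=\sigma_{j+1}^2/(\sigma_j\sigma_{j+2})\le1$. Then

$$r_0=\tfrac34\rho_0,\qquad r_1=\tfrac89\rho_1,\qquad r_2=\tfrac{15}{16}\rho_2 .$$

Thus $\delta:=1-\rho_1$ lies in $[0,1/4]$, and $\rho_2\ge4/5$.

Apply the Cauchy–Schwarz inequality to the identity

$$\sigma_j\sigma_{j+2}-\sigma_{j+1}^2=\tfrac12\iint(xx')^j(x-x')^2\,\sigma(dx)\,\sigma(dx').$$

It gives $(\sigma_1\sigma_3-\sigma_2^2)^2\le(\sigma_0\sigma_2-\sigma_1^2)(\sigma_2\sigma_4-\sigma_3^2)$. Dividing by $\sigma_1^2\sigma_3^2$ yields

$$\delta^2\le(\rho_0^{-1}-1)(\rho_2^{-1}-1).$$

Since $\rho_2^{-1}-1\le1/4$, we get $\rho_0\le1/(1+4\delta^2)$. Since $(1+a)(1+a')\ge(1+\sqrt{aa'})^2$ for $a,a'\ge0$, we also get $\rho_0\rho_2\le1/(1+\delta)^2$.

The first bound gives

$$0\le A=\frac{\rho_0(1+8\delta)}6\le\frac{1+8\delta}{6(1+4\delta^2)}\le\frac25 ,$$

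where the last step is equivalent to $(1-4\delta)(7-12\delta)\ge0$. The second gives

$$Ar_1r_2=\frac5{36}(1+8\delta)(1-\delta)\rho_0\rho_2\le\frac5{36}\cdot\frac{(1+8\delta)(1-\delta)}{(1+\delta)^2}\le\frac{45}{224},$$

where the last step is equivalent to $(5-23\delta)^2\ge0$. ∎
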